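# On Constrained Lazy Mirror Descent: How Dimension and Conditioning Set the Polynomial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained mirror descent (MD) converges exponentially on smooth strongly convex problems, and it has been suggested that the quadratic constraint (QC) proof of this fact extends to lazy MD over a convex set. We show that it cannot, and we determine what replaces it. Assume that the objective has condition number $\kappa$, that the distance generating function is smooth and strongly convex, and that the step-size is constant and in the usual stable range. Let $\gamma_d(\kappa)$ be the supremum of the exponents $\gamma$ for which the last iterate has error $O(k^{-\gamma})$ on every such problem in $\mathbb R^d$. For each fixed $d\ge3$ and large $\kappa$, we prove that $\gamma_d(\kappa)-1$ has exact order $\kappa^{-\frac{d-3}{2(d-2)}}/\log\kappa$. For each fixed $\kappa>1$, we prove that $\gamma_d(\kappa)\to1+2\sqrt\kappa/(1+\kappa)$ as $d\to\infty$. The lower bounds use one explicit separable objective. They apply to any given smooth strongly convex generating function and any given bounded, non-summable step-sizes, with a constraint set and an initial dual point constructed for that choice.

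## I. Introduction

Mirror descent (MD) can handle a constraint in two ways. The greedy method takes each gradient step from the current projected point. The lazy method, also called dual averaging [2], [3], accumulates gradients in a dual variable and never projects that variable. For the problem $\min_{x\in\mathcal X}f(x)$ and a distance generating function (DGF) $\phi$, lazy MD starts from any $z_0$ and iterates

$$x_k=\arg\min_{x\in\mathcal X}\{\phi(x)-\langle z_k,x\rangle\},\qquad z_{k+1}=z_k-\eta_k\nabla f(x_k).\tag{1}$$

Sun, Fazlyab and Shahrampour [1] use quadratic constraints (QCs) to analyze unconstrained MD. They certify an exponential rate for smooth strongly convex $f$ and an $O(1/k)$ rate for smooth convex $f$. Their Remark 1 proposes to extend both certificates to (1). That extension is centered at a dual fixed point, which does not exist when the gradient at the constrained minimizer is nonzero. This leaves open how much strong convexity improves the $O(1/k)$ rate of (1).

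In this paper, we answer that question. Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Let $\phi$ be smooth and $\mu_\phi$-strongly convex, and let the step-size be a constant below $2\mu_\phi/L$. Write $\gamma_d(\kappa)$ for the worst-case polynomial exponent of $f(x_k)-f(x^\star)$ in $\mathbb R^d$, where constant factors may depend on the problem. We prove that

$$\gamma_d(\kappa)=1+\Theta_d\!\left(\frac{\kappa^{-\frac{d-3}{2(d-2)}}}{\log\kappa}\right)\qquad(d\ge3\text{ fixed},\ \kappa\to\infty),$$

$$\lim_{d\to\infty}\gamma_d(\kappa)=1+\frac{2\sqrt\kappa}{1+\kappa}\qquad(\kappa>1\text{ fixed}).$$

Thus strong convexity adds only $\Theta(1/\log\kappa)$ to the exponent in $\mathbb R^3$, and $\Theta(\kappa^{-1/4}/\log\kappa)$ in $\mathbb R^4$. Every further dimension has its own order.

The guarantees come from a QC argument (Theorem 2) and a determinant argument (Theorem 3). The matching examples (Theorems 5 and 6) are fixed finite-dimensional problems on which the method stays slow forever. They do not depend on a time horizon.

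### A. Related Literature

*1) Lazy and Greedy Mirror Descent:* Greedy MD converges exponentially under our assumptions for suitable step-sizes [4]. Li et al. [5] sharpen the unconstrained rates of [1] and also give rate certificates for projected MD.

The closest work on the lazy method is by Flammarion and Bach [6]. They prove a last-iterate $O(1/k)$ rate for smooth objectives, which is the best published guarantee we know for the class studied here. For quadratic objectives without noise, their bound on the squared distance of the averaged iterate is $O(1/k^2)$. In their Section 4.2 they report being unable to derive faster general rates under strong convexity, and they examine a quadratic regularizer for which dual averaging is only polynomial. Duchi and Ruan [7] show that stochastic dual averaging is suboptimal even on a ball. So it is known that laziness can be harmful. Our contribution is the worst-case exponent and its dependence on $d$ and $\kappa$.

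*2) Quadratic Constraints and Worst-Case Constructions:* The QC approach to algorithm analysis originates in [8], and our Lyapunov function builds on the Fenchel coupling [9]. Prescribing a trajectory and then fitting a convex object to it is an established technique, based on cyclic monotonicity [10] and used in [11], [12]. We also use a basis of maximal determinant together with Cramer's rule, as in the barycentric spanners of [13].

## II. Preliminaries

### A. Notations

Norms are Euclidean, logarithms are natural, and $\mathcal D_\phi$ is the Bregman divergence of $\phi$.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed and convex. On $\mathbb R^d$, the function $f$ is $\mu$-strongly convex and $L$-smooth, and $\phi$ is $\mu_\phi$-strongly convex and $L_\phi$-smooth, with $\mu,\mu_\phi>0$.

We denote the minimizer of $f$ over $\mathcal X$ by $x^\star$ and set

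$$g^\star=\nabla f(x^\star),\qquad\kappa=\frac L\mu,\qquad c=\frac{2\sqrt\kappa}{1+\kappa},\qquad\alpha_d=\frac{d-3}{2(d-2)}\quad(d\ge3).$$

**Definition 1.** The exponent $\gamma_d(\kappa)$ is the supremum of all $\gamma$ with the following property. For every problem in $\mathbb R^d$ satisfying Assumption 1 with $L/\mu=\kappa$, every $z_0$, and every constant step-size $0<\eta<2\mu_\phi/L$, we have $f(x_k)-f(x^\star)=O(k^{-\gamma})$. The implied constant may depend on all of these data.

### B. Lazy Mirror Descent Algorithm

Here and in Section III, Assumption 1 holds and $\eta_k=\eta\in(0,2\mu_\phi/L)$. Define

$$\delta_k=x_k-x^\star,\qquad u_k=\nabla f(x_k)-g^\star,\qquad\zeta_k=z_k-\nabla\phi(x^\star)+\eta kg^\star .$$

The last definition removes the drift of $z_k$, so that $\zeta_{k+1}=\zeta_k-\eta u_k$. Also let

$$h_k=\langle g^\star,\delta_k\rangle,\qquad F_k=f(x_k)-f(x^\star),\qquad J_k=\langle\nabla f(x_k),\delta_k\rangle .$$

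Optimality of $x^\star$, strong convexity and co-coercivity give

$$0\le h_k\le F_k\le J_k,\qquad\mu\|\delta_k\|^2\le2F_k,\qquad\|u_k\|^2\le L\langle u_k,\delta_k\rangle\le LJ_k.\tag{2}$$

The standard QC for $\nabla f$ [1, Proposition 1] reads

$$\|u_k\|^2+\mu L\|\delta_k\|^2\le(\mu+L)\langle u_k,\delta_k\rangle.\tag{3}$$

With $\Lambda=(1-\eta L/(2\mu_\phi))^{-1}$, our Lyapunov function is

$$V_k=E_k+\eta\Lambda F_k,\qquad E_k=\max_{x\in\mathcal X}\{\langle z_k,x-x^\star\rangle-\phi(x)+\phi(x^\star)\}\ge0 .$$

**Lemma 1.** *The sequence $F_k$ is non-increasing, and*

$$V_k-V_{k+1}\ge\eta J_k,\qquad V_k\le\langle\zeta_k,\delta_k\rangle+\eta\Lambda F_k,\tag{4}$$

$$F_k\le\frac{2V_{\lceil k/2\rceil}}{\eta k}\qquad(k\ge1),\tag{5}$$

$$|\langle\zeta_k-\zeta_j,\delta_j\rangle|\le\eta kF_j+V_j-V_k\qquad(k\ge j\ge\Lambda).\tag{6}$$

The proof is in Appendix A.

## III. Convergence Analysis of Lazy Mirror Descent

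### A. A Rate Valid in Every Dimension

We first show what the QC (3) does certify for the constrained method.

**Theorem 2.** *Let Assumption 1 hold and let $0<\eta<2\mu_\phi/L$. Then, for all $k\ge1$,*

$$f(x_k)-f(x^\star)\le\frac{4W_0}{\eta\,k^{1+c}},\qquad W_0=\Big(\frac1c+\Lambda\Big)V_0+\frac{\|\zeta_0\|^2}{2\eta\sqrt{\mu L}}.$$

*Proof.* Put $\omega=\sqrt{\mu L}$, $\ell_k=V_k-V_{k+1}$ and $R_k=\|\zeta_k\|^2/(2\omega\eta)$. By (2) and (4), $\ell_k$ dominates both $\eta F_k$ and $\eta\langle u_k,\delta_k\rangle$. Hence (4) and (3) give

$$V_{k+1}\le\langle\zeta_{k+1},\delta_k\rangle+\Lambda\ell_k,\qquad\|\omega\delta_k-u_k\|^2\le\frac{2\omega(1-c)}{c\eta}\ell_k .$$

Convexity of the squared norm gives $R_{k+1}-R_k\le-\langle\zeta_{k+1},u_k\rangle/\omega$. Therefore

$$\begin{aligned}V_{k+1}-\Lambda\ell_k+R_{k+1}-R_k&\le\frac1\omega\langle\zeta_{k+1},\omega\delta_k-u_k\rangle\\&\le2\sqrt{\frac{1-c}cR_{k+1}\ell_k}\le\frac{1-c}{k+1}R_{k+1}+\frac{k+1}c\ell_k .\end{aligned}$$

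With $A_k=(k+1)/c+\Lambda$ and $W_k=A_kV_k+R_k$, this becomes

$$(A_k+1)V_{k+1}+\frac{k+c}{k+1}R_{k+1}\le W_k .$$

Since $\frac{k+c}{k+1}A_{k+1}\le A_{k+1}-\frac{1-c}c=A_k+1$, we obtain $W_{k+1}\le\frac{k+1}{k+c}W_k$.

For $k\ge1$, the weighted AM–GM inequality gives $\frac{k+1}{k+c}\le(\frac{k+1}k)^{1-c}$. Thus $W_k\le W_0k^{1-c}/c$, and so $V_k\le W_0k^{-c}$. Inequality (5) completes the proof. ∎

### B. A Faster Rate in Fixed Dimension

Inequality (6) says that, while the Lyapunov function decreases slowly, new dual increments are nearly orthogonal to recent iterates. In fixed dimension this forces a determinant to grow, and strong convexity limits that growth.

**Theorem 3.** *Let Assumption 1 hold with $d\ge3$ and $\kappa\ge8$, and let $0<\eta<2\mu_\phi/L$. Then, with a problem-dependent constant,*

$$f(x_k)-f(x^\star)=O(k^{-\gamma}),\qquad\gamma=1+\frac{\kappa^{-\alpha_d}}{250\,d\log\kappa}.$$

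*Proof.* **Step 1: Dyadic estimates.** By Theorem 2 and its proof, $V_k\to0$ and $u_k\to0$. In particular $\|\zeta_k\|=o(k)$. For $n\ge1$ define

$$t_n=\eta2^n,\qquad D_n=V_{2^{n-1}}-V_{2^n},\qquad G_n=\sum_{j\ge n}\frac{D_j}{t_j},\qquad\Delta_n=\zeta_{2^{n+1}}-\zeta_{2^n}.$$

The sequence $G_n$ is non-increasing. From (2), (4), the monotonicity of $F_k$ and the Cauchy–Schwarz inequality,

$$F_{2^n}\le\frac{2D_n}{t_n}\le2G_n,\qquad\|\delta_{2^n}\|^2\le\frac{4G_n}\mu,\qquad\|\Delta_n\|^2\le Lt_nD_{n+1}\le2Lt_n^2G_n.\tag{7}$$

If some $G_n$ vanishes, then $F_k$ is eventually zero, so assume all $G_n>0$. It follows from (7) that

$$\|\Delta_i\|\,\|\delta_{2^n}\|\le3\sqrt\kappa\,t_i\sqrt{G_iG_n}.\tag{8}$$

For $i\le n$ with $2^i\ge\Lambda$, two applications of (6) give

$$|\langle\Delta_n,\delta_{2^i}\rangle|\le2\Big(t_{n+1}F_{2^i}+\sum_{j=i+1}^{n+1}D_j\Big)\le8t_nG_i.\tag{9}$$

**Step 2: A sufficient condition.** Suppose we find $M\ge1$, $\nu\in(0,1)$, $C\ge0$ and positive numbers $Z_n$ ($n\ge n_0$) such that, for $n>n_0$,

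$$Z_n\le2Z_{n-1},\qquad t_nG_n^{1-\nu}=O(Z_n),\qquad V_{2^n}\le Mt_nG_n\frac{S_n}{Z_n},\tag{10}$$

where $S_n=C+\sum_{i=n_0}^nZ_i$. We claim that $F_k=O(k^{-1-\nu/(10M)})$.

Let $U_n=\sum_{l>n}t_lG_l$. Exchanging the order of summation shows that $V_{2^n}\le U_n\le2V_{2^n}$. Hence

$$U_{n-1}=U_n+t_nG_n\le3Mt_nG_nS_n/Z_n.$$

Since $S_n\le3S_{n-1}$,

$$\frac{U_n}{U_{n-1}}\le1-\frac{Z_n}{9MS_{n-1}}\le\Big(\frac{S_{n-1}}{S_n}\Big)^{1/(9M)}.$$

Consequently $S_n\le3S_{n-1}=O(U_{n-1}^{-9M})$. As $t_nG_n$ is bounded, (10) also gives

$$t_n^\nu(U_{n-1}-U_n)=O\big(t_n^\nu(t_nG_n)^{1-\nu}\big)=O(S_n).$$

Combining these two estimates,

$$\frac{U_n^{9M+1}}{9M+1}\le\sum_{l>n}U_{l-1}^{9M}(U_{l-1}-U_l)=O(t_n^{-\nu}).$$

Thus $V_k=O(k^{-\nu/(10M)})$, and (5) proves the claim.

**Step 3: The case $g^\star\ne0$.** Let $m=d-1$, and let $y_n$ be the orthogonal projection of $\delta_{2^n}$ onto the $m$-dimensional space $(g^\star)^\perp$. Then

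$$\|\delta_{2^n}-y_n\|=h_{2^n}/\|g^\star\|=O(G_n).$$

Because $\|\zeta_k\|=o(k)$, (4) and (9) allow us to choose $n_0$ such that, for $n\ge i\ge n_0$,

$$\|\Delta_n\|\le t_n,\qquad|\langle\Delta_n,y_i\rangle|\le9t_nG_i,\qquad V_{2^n}\le\langle\zeta_{2^n},y_n\rangle+t_nG_n.\tag{11}$$

Let $\mathcal Y_n$ consist of a fixed orthonormal basis of $(g^\star)^\perp$ and the vectors $y_i/G_i$ for $n_0<i\le n$. Let $Q_n$ be the largest absolute determinant of $m$ members of $\mathcal Y_n$. Then $Q_{n_0}=1$ and $Q_n$ is non-decreasing. Hadamard's inequality and (7) give $Q_n=O(G_n^{-m/2})$.

For $n_0\le i<n$, expand $y_n/G_n$ in a basis from $\mathcal Y_i$ that attains $Q_i$. By Cramer's rule, each coefficient has absolute value at most $Q_n/Q_i$. By (11), $|\langle\Delta_i,y\rangle|\le9t_i$ for all $y\in\mathcal Y_i$. Hence

$$|\langle\Delta_i,y_n\rangle|\le9m\,t_iG_nQ_n/Q_i.\tag{12}$$

The same expansion at $i=n_0$ gives $\|y_n\|=O(G_nQ_n)$.

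Fix $\alpha\in[0,1/2]$, and set

$$Z_n=t_nG_n^\alpha Q_n^{2\alpha-1},\qquad M=9m\kappa^\alpha .$$

The geometric mean of (12) and (8), with weights $1-2\alpha$ and $2\alpha$, yields

$$|\langle\Delta_i,y_n\rangle|\le Mt_nG_nZ_i/Z_n .$$

The same mean of $\|y_n\|=O(G_nQ_n)$ and $\|y_n\|=O(\sqrt{G_n})$ yields $|\langle\zeta_{2^{n_0}},y_n\rangle|\le Ct_nG_n/Z_n$ for some $C$. Substituting $\zeta_{2^n}=\zeta_{2^{n_0}}+\sum_{i=n_0}^{n-1}\Delta_i$ in (11) proves the third condition in (10).

The first condition follows from the monotonicity of $G_n$ and $Q_n$. The bound on $Q_n$ gives the second with

$$\nu=1-\frac m2+(m-1)\alpha .$$

Choose $\alpha=\alpha_d+\frac1{(m-1)\log\kappa}$, which is at most $1/2$ because $\log\kappa\ge2$. Then $\nu=1/\log\kappa$ and $10M\le90e\,m\kappa^{\alpha_d}\le250d\,\kappa^{\alpha_d}$, as required.

**Step 4: The case $g^\star=0$.** The vector $N_k=z_k-\nabla\phi(x_k)$ is normal to $\mathcal X$ at $x_k$, and $\|N_k-\zeta_k\|\le L_\phi\|\delta_k\|$. Since $x_k\to x^\star$, every limit of directions $N_k/\|N_k\|$ is normal at $x^\star$. Such a limit has nonpositive inner product with every $\delta_k$.

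By compactness of the unit sphere, $\langle N_k,\delta_k\rangle\le\kappa^{-1/2}\|N_k\|\|\delta_k\|$ for all large $k$. With (4) and (7), this gives

$$V_{2^n}\le\kappa^{-1/2}\|\zeta_{2^n}\|\|\delta_{2^n}\|+t_nG_n$$

for large $n$. Expanding $\zeta_{2^n}$ as before and using (8), we obtain (10) with $Z_n=t_n\sqrt{G_n}$, $M=3$ and $\nu=1/2$. The resulting exponent $1+1/60$ exceeds the one claimed. ∎

**Remark 1 (The plane).** For $d=2$, Step 3 applies with $m=1$, $\alpha=0$ and $\nu=1/2$. Together with Step 4, it gives $\gamma_2(\kappa)\ge1+1/180$ for every $\kappa$. So the exponent cannot approach one in the plane.

## IV. Evaluating the Tightness of the Rates

### A. Cyclic Certificates

Write points of $\mathbb R^d$ as $(v,\xi)\in\mathbb R^m\times\mathbb R$, where $m=d-1$, and index the coordinates $v(i)$ modulo $m$. All our examples use the objective

$$f(v,\xi)=f_0(v)+\xi+\frac\mu2\xi^2,\qquad f_0(v)=\sum_i\Big(\frac\mu2\max\{v(i),0\}^2+\frac L2\min\{v(i),0\}^2\Big).\tag{13}$$

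It is $\mu$-strongly convex and $L$-smooth. The map $\nabla f_0$ is invertible and positively homogeneous, and it commutes with the shift $(Pv)(i)=v(i-1)$.

Given $a\in(0,1)$, $q>1$ and $p_0\in\mathbb R^m$, put $\rho=q^{-a}$ and $g=q\rho$. For $n\in\mathbb Z$, define $p_n$ and $v_n$ by

$$p_n=\rho^nP^np_0,\qquad\nabla f_0(v_n)=\frac{p_n-qp_{n+1}}{q-1}.\tag{14}$$

Then $v_n=\rho^nP^nv_0$. Finally, let

$$K_n=\langle p_0,v_n\rangle,\qquad H=\frac{K_{-1}-K_0}{\rho^{-2}-1},\qquad\sigma_n=K_n-H\rho^{2n},$$

so that $\sigma_{-1}=\sigma_0$.

**Definition 2.** These data form a *certificate of exponent $a$* if

$$H>0,\qquad\sigma_0>0,\qquad\sigma_n<\sigma_0\quad\text{for all }n\notin\{-1,0\}.\tag{15}$$

To interpret this, think of $(v_n,H\rho^{2n})$ as vertices of the constraint set. The averaged dual direction $(p_0,-1)$ gives the $n$-th vertex the score $\sigma_n$. Condition (15) describes a method that visits the vertices in order, staying $q$ times longer at each one. The next proposition makes this precise.

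**Proposition 4.** *Suppose that a certificate of exponent $a$ exists in $\mathbb R^{d-1}$. Let $\phi$ be any smooth strongly convex DGF on $\mathbb R^d$, and let $\eta_k>0$ be any bounded sequence with $\sum_k\eta_k=\infty$. Then there are a compact convex set $\mathcal X$, a point $z_0$ and a constant $C>0$ such that (1), applied to (13), satisfies*

$$f(x_k)-f(x^\star)\ge\frac\mu2\|x_k-x^\star\|^2\ge Ck^{-2a}\qquad\text{for all }k\ge1.\tag{16}$$

The proof is in Appendices B and C. It remains to exhibit certificates.

### B. Tightness in High Dimension

**Theorem 5.** *Let $\kappa>1$ and $\varepsilon>0$. For every sufficiently large $d$, the conclusion of Proposition 4 holds with $2a\le1+c+\varepsilon$.*

*Proof.* We first work in $\ell^2(\mathbb Z)$. For $a\in(1/2,1)$, let $\theta=\sqrt{a(1-a)}$ and $\lambda=q^{-\theta}$. Since $1-a<\theta<a$, we have $\rho<\lambda<1/g$. Take $p_0(i)=\lambda^{|i|}$. By (14),

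$$v_0(i)=\begin{cases}A\lambda^{|i|},&i\le0,\\-B\lambda^{i-1},&i\ge1,\end{cases}\qquad A=\frac{1-g\lambda}{(q-1)\mu},\quad B=\frac{g-\lambda}{(q-1)L}.$$

Summing geometric series gives $K_0=(A-B\lambda)/(1-\lambda^2)$ and

$$K_n=(\rho\lambda)^n(K_0+An)\quad(n\ge-1),\qquad K_n=(\rho/\lambda)^n(K_0+Bn/\lambda)\quad(n\le0).\tag{17}$$

In particular, $H$ has the sign of $A(\lambda-\rho)-B(1-\rho\lambda)$, which is the sign of

$$\kappa-\frac{(g-\lambda)(1-\rho\lambda)}{(1-g\lambda)(\lambda-\rho)}.$$

As $q\downarrow1$, the fraction tends to

$$\frac{(1-a+\theta)(a+\theta)}{(\theta-1+a)(a-\theta)}=\frac{1+2\theta}{1-2\theta}.$$

This limit is strictly decreasing in $a$ and equals $\kappa$ at $a=(1+c)/2$. Choose $1/2<a_1<(1+c)/2<a_2<1$ with $2a_2\le1+c+\varepsilon$. Then fix $q$ so close to one that $H<0$ at $a_1$ and $H>0$ at $a_2$.

Let $\bar a$ be the largest zero of $H$ in $[a_1,a_2]$. At $\bar a$ we have $K_{-1}=K_0$. Thus (17) gives $K_0=A/(1-\rho\lambda)>0$ and

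$$K_n=K_0\,r^n\big(1+n(1-r)\big),$$

where $r=\rho\lambda$ for $n\ge0$ and $r=\rho/\lambda$ for $n<0$. Both values lie in $(0,1)$. Bernoulli's inequality therefore gives $K_n<K_0$ for $n\notin\{-1,0\}$.

Now take $a$ slightly above $\bar a$, so that $H>0$. Uniformly for $a$ near $\bar a$, (17) shows that $K_n\to0$ as $n\to\infty$ and that $K_n<0$ for all sufficiently negative $n$. The finitely many remaining inequalities in (15) persist by continuity. Hence (15) holds in $\ell^2(\mathbb Z)$ for some $a<a_2$.

Fix this $a$, and define $p_0\in\mathbb R^m$ by $p_0(i)=\lambda^{|i|}$ for $-m/2<i\le m/2$. As $m\to\infty$, each $K_n$ converges to its value in $\ell^2(\mathbb Z)$. Also $|K_n|\le\|p_0\|\|v_0\|\rho^n$, where the norms are bounded in $m$. Since $H$ and $\sigma_0$ have positive limits, this bound settles (15) outside a finite range of $n$ that does not depend on $m$. Convergence settles that range for large $m$. ∎

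### C. Tightness in Fixed Dimension

**Theorem 6.** *For each $d\ge3$ there are constants $C_d$ and $\kappa_d$ such that, for every $\kappa\ge\kappa_d$, the conclusion of Proposition 4 holds in $\mathbb R^d$ with*

$$2a\le1+C_d\,\frac{\kappa^{-\alpha_d}}{\log\kappa}.$$

*Proof.* Let $m=d-1\ge2$. For small $\rho>0$, set

$$\beta=\frac{\rho^{m-2}}2,\qquad\vartheta=\frac{1-\beta}{1+3\beta}\in[1/5,1),\qquad q=\frac\vartheta{\rho^2}.$$

For large $\kappa$, continuity lets us choose $\rho$ with $\kappa=q/\beta^2=4\vartheta\rho^{2-2m}$. Then $\rho=\Theta(\kappa^{-1/(2m-2)})$ and $g=\vartheta/\rho>1$. The exponent defined by $\rho=q^{-a}$ lies in $(0,1)$. Since $1/\vartheta\le1+8\beta$, it satisfies

$$2a-1=\frac{\log(1/\vartheta)}{\log q}\le\frac{8\beta}{\log q}\le C_d\frac{\kappa^{-\alpha_d}}{\log\kappa}.$$

Take $p_0(0)=1$ and $p_0(-i)=(1-\beta)g^{-i}$ for $1\le i\le m-1$. In the standard basis,

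$$p_0-gPp_0=\beta\,\mathbf e_0-(g-p_0(1))\,\mathbf e_1 .$$

Because $g/(\kappa\beta)=\beta\rho$, the vector $v_0$ is a positive multiple of $\mathbf e_0-\beta'\rho\,\mathbf e_1$ for some $\beta'\in(0,\beta)$. This multiple does not affect (15), so we drop it. With $\pi_n=\rho^np_0(n)\in(0,\rho^n]$,

$$K_n=\pi_n-\beta'\pi_{n+1},\qquad\pi_0=1,\qquad\pi_{-i}=(1-\beta)\vartheta^{-i}\quad(1\le i<m).$$

In particular, $K_{-1}-K_0=3\beta-\beta'(1-\pi_1)\in[2\beta,3\beta]$. For small $\rho$ this gives

$$\rho^m=2\beta\rho^2\le H\le4\beta\rho^2,\qquad\sigma_0\ge1-\beta\rho-4\beta\rho^2\ge1-\beta\ge\tfrac12 .$$

Three ranges of $n$ remain.

1. For $n\ge1$, we have $\sigma_n<\rho<1/2$.
2. For $n\le-m$, we have $\sigma_n\le\rho^n-\rho^{m+2n}\le0$.
3. For $-m<n\le-2$, we have $\sigma_n\le(1+8\beta)^m-2\beta\rho^{-2}$. This is below $1-\beta$ once $\rho$ is small in terms of $m$.

Hence (15) holds. ∎

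Combining Theorems 2, 3, 5 and 6 gives the characterization announced in the introduction.

**Corollary 7.** *For $d\ge3$ and $\kappa\ge\max\{8,\kappa_d\}$,*

$$\frac1{250d}\cdot\frac{\kappa^{-\alpha_d}}{\log\kappa}\le\gamma_d(\kappa)-1\le C_d\,\frac{\kappa^{-\alpha_d}}{\log\kappa}.$$

*For every $\kappa>1$, we have $\inf_d\gamma_d(\kappa)=\lim_{d\to\infty}\gamma_d(\kappa)=1+2\sqrt\kappa/(1+\kappa)$.*

**Remark 2 (Exponential certificates).** For $\kappa>1$, no valid matrix inequality can certify exponential convergence of (1) over all dimensions and constraint sets, whatever constant step-size is used. The same holds for the distributed algorithm of [1] if its primal update is replaced by the constrained one in (1). Indeed, agents with identical objectives, identical initial points and zero integrators all follow (1). The unconstrained theorems of [1] are not affected.

## V. Conclusion

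We showed that strong convexity improves the worst-case rate of constrained lazy MD only by a polynomial factor. We found the limiting exponent in high dimension and, for large $\kappa$, the order of the gain in every fixed dimension $d\ge3$. No smooth strongly convex DGF and no bounded, non-summable step-size schedule chosen in advance avoids the lower bounds.

Several questions remain. We have not computed $\gamma_d(\kappa)$ exactly for finite $d$, and Theorem 5 matches the exponent of Theorem 2 only up to an arbitrarily small loss. Our examples also use the freedom in (1) to choose $z_0$. We have not treated the more restrictive initialization $z_0=\nabla\phi(x_0)$ with $x_0\in\mathcal X$.

## References

[1] Y. Sun, M. Fazlyab and S. Shahrampour, "On centralized and distributed mirror descent: Convergence analysis using quadratic constraints," arXiv:2105.14385.

[2] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, 2009.

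[3] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, 2010.

[4] H. Lu, R. M. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[5] M. Li, K. Laib, T. Hatanaka and I. Lestas, "Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence," arXiv:2304.03886.

[6] N. Flammarion and F. Bach, "Stochastic composite least-squares regression with convergence rate O(1/n)," arXiv:1702.06429.

[7] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," arXiv:1612.05612.

[8] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[9] P. Mertikopoulos and W. H. Sandholm, "Learning in games via reinforcement and regularization," *Math. Oper. Res.*, 2016.

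[10] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, 1966.

[11] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, 2022.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

## Appendix

### A. Proof of Lemma 1

Let $b_k=\langle\nabla f(x_k),x_k-x_{k+1}\rangle$. The optimality conditions in (1) give $\eta b_k\ge\mu_\phi\|x_{k+1}-x_k\|^2$. By smoothness,

$$F_k-F_{k+1}\ge b_k-\frac L2\|x_{k+1}-x_k\|^2\ge b_k/\Lambda\ge0 .$$

Testing the maximum that defines $E_k$ at $x_{k+1}$ gives $E_{k+1}\le E_k-\eta J_k+\eta b_k$. Together these prove the first part of (4). Summing it from $\lceil k/2\rceil$ to $k$, and using $J_j\ge F_j\ge F_k$, proves (5).

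Testing the same maximum at $x_j$ gives

$$\langle\zeta_k,\delta_j\rangle\le E_k+\eta kh_j+\mathcal D_\phi(x_j,x^\star),\qquad\text{with equality if }j=k.\tag{18}$$

The equality case proves the second part of (4). For $k\ge j\ge\Lambda$, we have $E_k\le V_j=E_j+\eta\Lambda F_j$, so (18) yields

$$\langle\zeta_k-\zeta_j,\delta_j\rangle\le E_k-E_j+\eta(k-j)h_j\le\eta kF_j .$$

For the other direction, convexity gives $\langle u_i,\delta_j\rangle\le\langle\nabla f(x_i),\delta_j\rangle\le F_j+J_i$. Multiplying by $\eta$, summing over $j\le i<k$ and using (4) completes the proof of (6). ∎

### B. A Preliminary Lemma for Proposition 4

We first turn a certificate into a continuous trajectory, with enough slack to survive discretization.

**Lemma 8.** *Given a certificate of exponent $a$, there are locally Lipschitz curves $v,p:\mathbb R\to\mathbb R^m$ and a constant $\epsilon_0>0$ such that*

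$$p'=-p-\nabla f_0(v),\qquad\|v(s)\|=\Theta(e^{-as}),\qquad\|v'(s)\|+\|p(s)\|=O(e^{-as}),$$

*and, for all real $s$ and $s'$,*

$$\int_s^{s'}\langle p(r)-p(s),v'(r)\rangle\,dr\ \ge\ \epsilon_0\int_s^{s'}(e^{-as}-e^{-ar})\|v'(r)\|\,dr.\tag{19}$$

The right side of (19) is nonnegative for either order of $s$ and $s'$.

*Proof.* **The curves.** Let $\tau=\log q$ and $b_j=v_j-v_{j-1}$. For small $w>0$, let $v$ move at constant speed from $v_{j-1}$ to $v_j$ during $I_j=[j\tau,j\tau+w]$, and then rest until $(j+1)\tau$. Define

$$p(s)=-\int_{-\infty}^se^{r-s}\nabla f_0(v(r))\,dr,$$

which converges because $a<1$. The differential equation and the upper bounds follow directly.

Shifting $s$ by $\tau$ multiplies both curves by $\rho P$. Moreover $\langle p_0,\cdot\rangle\ge K_0>0$ on the segment $[v_{-1},v_0]$. This gives the lower bound on $\|v\|$.

Let $\bar p$ be the curve $p$ for $w=0$. By (14), it runs along the segment from $p_j$ to $p_{j+1}$ during $[j\tau,(j+1)\tau]$. The integral formula gives

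$$\|p(s)-\bar p(s)\|=O(we^{-as}),\qquad\|p(r)-p_j\|=O(w\rho^j)\quad(r\in I_j).\tag{20}$$

**The scores.** Put $\Sigma_n(s)=\langle\bar p(s),v_n\rangle-H\rho^{2n}$. Then $\Sigma_n(j\tau)=\rho^{2j}\sigma_{n-j}$. Since $\sigma_{-1}=\sigma_0$,

$$\langle p_j-\bar p(s),b_j\rangle=\Sigma_{j-1}(s)-\Sigma_j(s).\tag{21}$$

Fix a small $r_0\in(0,\tau/2)$ and take $w<r_0$. Both sides of (19) scale by $\rho^2$ under the shift by $\tau$, so assume $s\in[-r_0,\tau-r_0]$. Let $\mathcal A=\{-1,0\}$ if $|s|\le r_0$, and $\mathcal A=\{0\}$ otherwise. Then $v(s)$ lies in the convex hull of the vertices indexed by $\mathcal A$.

By (15) and $K_n=O(\rho^n)$, the ratio $(\sigma_0-\sigma_n)/(1+\rho^{2n})$ is bounded below by a positive constant for $n\notin\{-1,0\}$. Hence, for small $r_0$, there is $c_1>0$ independent of $s$ and $w$ with

$$\Sigma_i(s)-\Sigma_n(s)\ge c_1(1+\rho^{2n})\qquad(i\in\mathcal A,\ n\notin\mathcal A).\tag{22}$$

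For $|s|\le r_0$, this follows from $\Sigma_n(s)=\sigma_n+O(r_0\rho^n)$. For the other values of $s$, the score $\Sigma_n(s)$ is a convex combination of $\sigma_n$ and $\rho^2\sigma_{n-1}$, with weights independent of $n$ and bounded away from zero.

**Nearby edges.** Call edge $j$ *nearby* if $j-1$ or $j$ lies in $\mathcal A$. We claim that, for small $r_0$ and then small $w$, there is $c_2>0$ such that every nearby edge satisfies

$$\operatorname{sgn}(r-s)\,\langle p(r)-p(s),b_j\rangle\ge c_2|r-s|\qquad(r\in I_j).\tag{23}$$

If exactly one endpoint lies in $\mathcal A$, this follows from (20)–(22), because $|r-s|\le2\tau$.

Otherwise $j=0$ and $|s|\le r_0$. On $[-r_0,r_0]$ the curve $v$ stays in $[v_{-1},v_0]$, so monotonicity of $\nabla f_0$ gives

$$\langle p',b_0\rangle\ge\langle-p-\nabla f_0(v_0),b_0\rangle=\frac q{q-1}\langle p_1-p_0,b_0\rangle+O(r_0+w).$$

By (21), $\langle p_1-p_0,b_0\rangle=\rho^2(\sigma_{-1}-\sigma_{-2})>0$, which proves (23). If the interval between $s$ and $s'$ meets $I_j$ only for nearby edges, integrating (23) proves (19).

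**Distant edges.** In the remaining case, $v(s')\in[v_{n-1},v_n]$ with $n-1,n\notin\mathcal A$. On the left side of (19), replace $p(s)$ by $\bar p(s)$, and replace $p(r)$ by $p_j$ on each $I_j$. By (20), the total error is $O(w)(1+\rho^{2n})$.

By (21), the resulting sum telescopes. It equals a convex combination of the scores $\Sigma_i(s)$, $i\in\mathcal A$, minus a convex combination of $\Sigma_{n-1}(s)$ and $\Sigma_n(s)$. For small $w$, (22) therefore bounds the left side of (19) below by $\frac{c_1}2(1+\rho^{2n})$. The integral on the right is $O(1+\rho^{2n})$, so (19) holds for small $\epsilon_0$. ∎

### C. Proof of Proposition 4

Take $v$ and $p$ from Lemma 8. For a large $t_0\ge\max\{1,\sup_k\eta_k\}$, let

$$t_k=t_0+\sum_{j<k}\eta_j,\qquad s_k=\log t_k,\qquad\epsilon=t_0^{-a}.$$

We will choose heights $\xi_k$, starting from $\xi_0=0$, and put $x_k=(v(s_k),\xi_k)$. Define

$$z_0=\nabla\phi(x_0)+t_0\,(p(s_0),-1),\qquad z_{k+1}=z_k-\eta_k\nabla f(x_k),$$

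and write $z_k-\nabla\phi(x_k)=(N_k,-T_k)$. Our goal is to make this vector normal at $x_k$ to the convex hull of all the points. Implied constants below do not depend on $t_0$, the iteration or the heights.

**Step 1: Discretization error.** Choose $B_0$ such that $(\|p(s)\|+e^{-as})\|v'(s)\|\le B_0e^{-2as}$. Call a finite sequence of heights *admissible* if

$$|\xi_{j+1}-\xi_j|\le B_0\int_{s_j}^{s_{j+1}}e^{-2as}\,ds\qquad\text{for each }j.$$

For admissible heights, $|\xi_j|=O(\epsilon)$ and $\|x_{j+1}-x_j\|=O(\eta_jt_j^{-1-a})$. Since $\nabla\phi$ is Lipschitz,

$$N_{j+1}-N_j=-\eta_j\nabla f_0(v(s_j))+O(\eta_jt_j^{-1-a}),\qquad T_{j+1}-T_j=\eta_j(1+O(\epsilon)).$$

The derivative of $t\,p(\log t)$ is $-\nabla f_0(v(\log t))$, which changes by $O(\eta_jt_j^{-1-a})$ on $[t_j,t_{j+1}]$. Using that the step-sizes are bounded and $a<1$, we obtain two estimates:

- $N_j-t_jp(s_j)$ has increments $O(\epsilon\eta_jt_j^{-a})$ and size $O(\epsilon t_j^{1-a})$.
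- $T_j-t_j$ has increments $O(\epsilon\eta_j)$ and size $O(\epsilon t_j)$.

In particular $T_j\ge t_j/2$ for large $t_0$. The error

$$e_j=\frac{N_j}{T_j}-p(s_j)=\frac{(N_j-t_jp(s_j))-(T_j-t_j)p(s_j)}{T_j}$$

therefore satisfies

$$\|e_j\|=O(\epsilon t_j^{-a}),\qquad\|e_{j+1}-e_j\|=O(\epsilon\eta_jt_j^{-1-a})=O(\epsilon)\,(t_j^{-a}-t_{j+1}^{-a}).$$

Let $\hat e(s)$ interpolate the values $e_j$ at $s_j$, affinely in the variable $e^{-as}$. Fix $t_0$ so large that every admissible sequence has $T_j>0$, $\mu|\xi_j|\le1/2$ and

$$\|\hat e(s)\|\le e^{-as},\qquad\|\hat e(r)-\hat e(s)\|\le\epsilon_0|e^{-ar}-e^{-as}|.\tag{24}$$

**Step 2: The heights.** Given admissible $\xi_0,\dots,\xi_k$, consider the equation

$$\xi_{k+1}=\xi_k+\int_{s_k}^{s_{k+1}}\langle p+\hat e,v'\rangle\,ds.\tag{25}$$

Its right side depends continuously on $\xi_{k+1}$, through $e_{k+1}$. By (24) and the choice of $B_0$, it maps the compact interval of admissible values into itself. It therefore has a fixed point. By induction we obtain an infinite admissible sequence satisfying (25).

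**Step 3: The constraint set.** For all $k$ and $l$, relations (25), (19) and (24) give

$$\xi_l-\xi_k-\Big\langle\frac{N_k}{T_k},v(s_l)-v(s_k)\Big\rangle=\int_{s_k}^{s_l}\langle p(r)-p(s_k)+\hat e(r)-\hat e(s_k),v'(r)\rangle\,dr\ge0.\tag{26}$$

Equivalently, $\langle z_k-\nabla\phi(x_k),x_l-x_k\rangle\le0$. Let $\mathcal X$ be the closed convex hull of the bounded sequence $(x_k)$. The last inequality is the optimality condition in (1), so $(x_k,z_k)$ is exactly the lazy MD trajectory on $\mathcal X$.

Since $t_k\to\infty$, the iterates converge to a point $(0,\xi_\infty)\in\mathcal X$, and $N_k/T_k\to0$. Letting $k\to\infty$ in (26) shows that $\xi_l\ge\xi_\infty$ for every $l$. The gradient of $f$ at the limit is $(0,1+\mu\xi_\infty)$, whose last entry is positive. Hence $x^\star=(0,\xi_\infty)$.

Finally, $\|x_k-x^\star\|\ge\|v(s_k)\|=\Theta(t_k^{-a})$, and $t_k=O(k)$ now that $t_0$ is fixed. Together with strong convexity, this proves (16). ∎
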